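# Multi-View Causal Discovery with Weak Effects: Minimax Limits and an Optimal Criterion

Claude

*Autonomous unpublished manuscript*

## Abstract

Paired views of one system can reveal causal directions even in Gaussian data, so one may hope that many views make up for short recordings. We determine how far this is true in the linear multi-view model of Heurtebise et al. (2025), when the disturbance covariances are well conditioned. With $m$ views, effects of size $\beta$ and constant diversity per view, orienting an edge takes $\Theta(\beta^{-4/3}+\beta^{-2}m^{-1/2})$ samples. No number of views removes the first term. This is a special case of a minimax rate that we obtain, up to constants, for all numbers of views and samples and all levels of diversity. A cross-fitted second-order criterion attains the rate. The existing criteria do not: on an explicit example, PairwiseLiMVAM and DirectLiMVAM reverse the edge with probability tending to one when the sample size is a fraction of $\beta^{-2}$.

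## 1 Introduction

The joint law of two Gaussian variables does not tell which one is the cause. Linear causal discovery therefore needs extra structure, and the best-known choice is non-Gaussianity (Shimizu et al., 2006).

Heurtebise et al. (2025) showed that paired views offer another route. In their Linear Multi-View Acyclic Model (LiMVAM), each view has its own coefficients, and the disturbances are correlated across views. They derived two second-order criteria of causal direction and proved them consistent as the number of samples $n$ grows, with the number of views $m$ fixed. They also observed that their identifiability condition gets milder as views are added, and they applied the method to 98 views.

This raises the question of how many samples a view can replace. A single view detects an effect of size $\beta$ from about $\beta^{-2}$ samples. Pooling $m$ views reduces this to $\beta^{-2}m^{-1/2}$, so a bounded number of samples detects an edge if there are enough views. We show that orienting the edge behaves differently.

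Our contributions are the following.

1. We prove a *lower bound* for every method. In particular, orientation requires of order $\beta^{-4/3}$ samples, whatever the number of views.
2. We give a *criterion* that matches the bound up to constants in every regime. It has no tuning parameter and does not assume Gaussianity.
3. We construct an *example* on which both existing criteria switch from the wrong direction to the right one at $n\beta^2=1$. The new criterion is already right far below this point.
4. We extend the rate to whole *graphs* with weak effects, up to a logarithm of the number of variables.

## 2 Background

**LiMVAM with two variables.** Let $x,y\in\mathbb R^m$ collect two centered variables over the $m$ views. The direction $x\to y$ means that
$$y=Bx+e,$$
where $B$ is diagonal and $e$ is independent of $x$. The direction $y\to x$ is defined symmetrically. We observe $n$ independent copies of $(x,y)$.

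**Notation.** Write $S=\mathbb E[xx^\top]$, $T=\mathbb E[yy^\top]$ and $R=\mathbb E[yx^\top]$. For a square matrix $W$, let $D_W$ be its diagonal part and $\operatorname{off}W=W-D_W$. The norm $\|\cdot\|$ is the operator norm, or the Euclidean norm for vectors.

**The two existing criteria.** The within-view regression coefficients are $B=D_RD_S^{-1}$ and $A=D_RD_T^{-1}$. The residuals are $e=y-Bx$ and $d=x-Ay$, with covariances $\Sigma_e$ and $\Sigma_d$. Put
$$F=\mathbb E[ex^\top]=R-BS,\qquad G=\mathbb E[yd^\top]=R-TA .$$
Then $F=0$ if $x\to y$, and $G=0$ if $y\to x$. The criteria of Heurtebise et al. (2025) are
$$\mathrm{FC}=\|G\|_F-\|F\|_F,\qquad \mathrm{LR}=\log\frac{\det T\,\det\Sigma_d}{\det S\,\det\Sigma_e}.$$
DirectLiMVAM uses FC and PairwiseLiMVAM uses LR. Each standardizes the data, plugs in sample covariances, and reports $x\to y$ when the result is positive.

## 3 The Minimax Rate of Orientation

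**Model assumptions.** Fix $\kappa\ge3$. The symbols $\lesssim$ and $\asymp$ hide constants that depend only on $\kappa$.

**Assumption 1 (Regular disturbances).** *The vector $z$ of all disturbances satisfies $\kappa^{-1}I\preceq\operatorname{Cov}(z)\preceq\kappa I$. Moreover, $\operatorname{Var}(z^\top Wz)\le2\kappa^2\|W\|_F^2$ for every matrix $W$.*

For the direction $x\to y$, we have $z=(x,e)$. For Gaussian disturbances, the second condition follows from the first.

**Assumption 2 (Effect size and signal).** *The coefficients satisfy $\|B\|\le\beta$, and $\|G\|_F^2\ge\Delta$.*

Let $\mathcal M_\to(\beta,\Delta)$ be the set of laws with $x\to y$ that satisfy both assumptions. Let $\mathcal M_\leftarrow(\beta,\Delta)$ be the same set with $x$ and $y$ exchanged. Throughout, $m\ge2$, $0<\beta\le1/2$ and $\Delta>0$.

We call $\|G\|_F^2$ the *signal*. It equals $\mathrm{FC}^2$, and it is also of the same order as LR (Appendix B.3). Since $G=G-F=BS-TA$, the signal is at most of order $m\beta^2$. We therefore write $\Delta=\gamma m\beta^2$ and call $\gamma$ the *diversity per view*.

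**Main result.** Define
$$\Delta_*=\frac{\sqrt m}{n}+\frac{m}{n^{3/2}}+\frac{m\beta}{n}.$$

**Theorem 1 (Minimax signal for orientation).**

*(a) For each $\eta\in(0,1/2)$ there is $c_\eta>0$ such that the following holds. If $\Delta\le c_\eta\min\{\Delta_*,m\beta^2\}$, then every rule reports the wrong direction with probability at least $1/2-\eta$ under some Gaussian law in $\mathcal M_\to(\beta,\Delta)\cup\mathcal M_\leftarrow(\beta,\Delta)$.*

*(b) For $n\ge6$, the criterion of Section 5.1 has error probability $\lesssim\Delta_*/\Delta$ under every law in this union.*

Solving $\Delta\asymp\Delta_*$ for $n$ gives the following.

**Corollary 2 (Sample complexity).** *There is an absolute constant $\gamma_0>0$ such that, for $\Delta=\gamma m\beta^2$ with $\gamma\le\gamma_0$, the least $n$ that allows worst-case error at most $1/4$ is of order*
$$n_*=\frac1{\gamma\beta^2\sqrt m}+\frac1{(\gamma\beta^2)^{2/3}}+\frac1{\gamma\beta}.$$

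For fixed $\gamma$, this is of order $\beta^{-2}m^{-1/2}+\beta^{-4/3}$. Additional views lower the sample size until $m\asymp n\asymp\beta^{-4/3}$. After that, they change it by at most a constant factor.

The existence of the edge, in contrast, is detectable once $\Delta\gg\sqrt m/n$ (Appendix B.3). With many views there is thus a wide range in which the edge is evident but no method can orient it.

## 4 Lower Bound by Indistinguishable Examples

Fix $0<s\le1/2$ and put $\bar s=\sqrt{1-s^2}$. Let $u\sim N(0,\Sigma)$ and $v\sim N(0,I_m)$ be independent, and let $E$ be a diagonal matrix of signs. Consider the two laws
$$P_{\Sigma,E}:\quad x=u,\ \ y=sEu+\bar sv,\qquad\qquad Q_{\Sigma,E}:\quad y=v,\ \ x=sEv+\bar su.$$
The first has $x\to y$ and the second has $y\to x$. In both, every view has an effect of magnitude exactly $s$. When $\Sigma$ is not diagonal, both satisfy the correlation and diversity assumption of Heurtebise et al. (2025).

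We use two kinds of covariance.

- $\Sigma_{\rm pair}$ is block diagonal with blocks $\begin{pmatrix}1&1/2\\1/2&1\end{pmatrix}$, followed by a single $1$ if $m$ is odd.
- For an integer $r\ge1$, $\mathrm{IW}_d(r)$ is the inverse Wishart law of $r(\Gamma^\top\Gamma)^{-1}$, where $\Gamma$ is a standard Gaussian $(r+d+1)\times d$ matrix. Its mean is $I_d$.

Given a prior on $(\Sigma,E)$, let $\bar P$ and $\bar Q$ be the resulting mixture laws of the $n$ observations.

**Proposition 3 (Three hard priors).** *For each $\eta\in(0,1/2)$ there are $c,C>0$ and an integer $r_0$ with the following property. Under each prior below, with probability at least $1-\eta/2$, we have $P_{\Sigma,E}\in\mathcal M_\to(s,\delta)$ and $Q_{\Sigma,E}\in\mathcal M_\leftarrow(s,\delta)$. Moreover, $\mathrm{TV}(\bar P,\bar Q)\le\eta/2+C\varepsilon$.*

| Prior | Covariance $\Sigma$ | Signs, independent of $\Sigma$ | $\delta$ | $\varepsilon$ |
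|---|---|---|---|---|
| 1 | $\Sigma_{\rm pair}$ | i.i.d. uniform, one per block | $cms^2$ | $\sqrt m\,ns^2$ |
| 2 (for $m\ge n$) | $\mathrm{IW}_m(r_0m)$ | i.i.d. uniform, one per view | $cms^2$ | $n^{3/2}s^2$ |
| 3 | $\mathrm{IW}_m(r)$, $r\ge r_0m$ | all $+1$ | $cm^2s^2/r$ | $smn/r$ |

Each prior accounts for one term of $\Delta_*$. Appendix A proves the proposition and deduces Theorem 1(a).

We cannot compare $\bar P$ and $\bar Q$ with pure noise, because the cross-view correlations are in general easy to detect under both. For Prior 2, we exchange the roles of views and samples, which makes the views conditionally independent. For Prior 3, we join $\bar P$ to $\bar Q$ by a rotation and compute the Fisher information along it exactly.

## 5 Estimation by Cross-Fitting

### 5.1 An optimal criterion

We first clear the denominators in $F$ and $G$. Define
$$M_0=D_SRD_T,\qquad M_1=D_RSD_T,\qquad M_2=D_STD_R .$$
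Then $M_0-M_1=D_SFD_T$ and $M_0-M_2=D_SGD_T$. Our target is
$$\Psi=\|M_0-M_2\|_F^2-\|M_0-M_1\|_F^2=\langle L,L'\rangle,$$
where $L=M_1-M_2$ and $L'=2M_0-M_1-M_2$.

**Algorithm 1 (Cross-fitted criterion).**

1. Split the observations into six folds of size $\lfloor n/6\rfloor$. Compute the uncentered sample versions of $S,T,R$ in each fold.
2. Estimate each $M_l$ by taking its left, middle and right factors from folds 1, 2 and 3. Use these estimates to form $\hat L$.
3. Form $\hat L'$ in the same way from folds 4, 5 and 6.
4. Report $x\to y$ if $\hat\Psi=\langle\hat L,\hat L'\rangle>0$, and $y\to x$ otherwise.

The cost is $O(m^2n)$, as for the plug-in FC criterion.

**Proposition 4 (Mean and variance).** *Let $w=(x,y)$ be centered. Suppose that $\|\operatorname{Cov}(w)\|\lesssim1$, that $\operatorname{Var}(w^\top Ww)\lesssim\|W\|_F^2$ for all $W$, and that $\|D_R\|\lesssim\beta$. Then $\mathbb E\hat\Psi=\Psi$ and*
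$$\operatorname{Var}\hat\Psi\lesssim\frac{\|M_0-M_1\|_F^2+\|M_0-M_2\|_F^2}{n}+\Delta_*^2 .$$

Appendix B proves this and deduces Theorem 1(b).

The form of $\Psi$ explains the exponent $4/3$. The terms $R_{ij}^2$ cancel between the two squared norms. For unit variances, the leading remaining terms are triangles such as $R_{ii}R_{ij}S_{ij}$. There are about $m^2$ of them, each with noise of order $n^{-3/2}$. Their total noise $m/n^{3/2}$ competes with a signal $m\beta^2$, and $m$ cancels.

### 5.2 The plug-in criteria reverse weak edges

Let $m$ be even, and consider the Gaussian model
$$x\sim N(0,I_m),\qquad y=\beta x+\sqrt{1-\beta^2}\,u,\qquad u\sim N(0,\Sigma_{\rm pair}),\tag{1}$$
with $u$ independent of $x$. The true direction is $x\to y$. By Lemma 7 below, this law belongs to $\mathcal M_\to(\beta,m\beta^2/16)$. Let $\hat F$, $\hat G$ and $\widehat{\mathrm{LR}}$ be the plug-in quantities computed from standardized data.

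**Theorem 5 (Threshold of the existing criteria).** *In model (1), let $m,n\to\infty$ with $n\beta^2\to\tau\in[0,\infty)$. Then, in probability,*
$$\frac nm\big(\|\hat G\|_F^2-\|\hat F\|_F^2\big)\to\frac{\tau-1}4 .$$
*If also $m/n\to0$, then $\frac nm\widehat{\mathrm{LR}}\to\frac{\tau-1}3$ in probability.*

The proof is in Appendix C. For $\tau<1$, both algorithms are wrong with probability tending to one. Algorithm 1 is right with probability tending to one as soon as $n\gg\beta^{-4/3}+\beta^{-2}m^{-1/2}$. Both statements apply, for example, when $m\approx n^{2/3}$ and $\beta=n^{-3/5}$.

This does not contradict consistency for a fixed model. It shows that the plug-in bias accumulates over views as fast as the signal does. The proof also covers $\beta=0$: when there is no edge, both criteria name as the cause the variable that is correlated across views.

### 5.3 Graphs with many variables

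Consider a LiMVAM with $p\ge2$ variables,
$$x_k=\sum_jB_{kj}x_j+e_k,\qquad x_k,e_k\in\mathbb R^m.$$
The matrices $B_{kj}$ are diagonal, the $e_k$ are centered and independent, and the edges $\{j\to k:B_{kj}\ne0\}$ form a directed acyclic graph.

**Theorem 6 (Graph recovery).** *There is $c_\kappa>0$ such that the following holds for $\gamma\le\gamma_0$ and $p\beta\le c_\kappa\sqrt\gamma$. Consider the models in which $(e_1,\dots,e_p)$ satisfies Assumption 1 and, for every edge $j\to k$, the pair $(e_j,\,B_{kj}e_j+e_k)$ belongs to $\mathcal M_\to(\beta,\gamma m\beta^2)$. The sample size needed to recover the directed graph with probability $3/4$, uniformly over this class, is $\gtrsim n_*$ and $\lesssim n_*\log p$.*

The proof is in Appendix D. For fixed $p$ and $\gamma$ and small $\beta$, the rate $\beta^{-4/3}+\beta^{-2}m^{-1/2}$ is therefore exact for the whole graph.

## 6 Discussion and related work

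**Scope.** Assumption 1 bounds the covariance spectrum uniformly in $m$. It excludes a disturbance shared at constant strength by all views, whose top eigenvalue grows like $m$. Our lower bound holds for any class that contains ours, but we do not determine the rate for such strongly shared disturbances. We also leave open the exact dependence on $p$, and the behavior of $\widehat{\mathrm{LR}}$ when $m$ is proportional to $n$. The results are theoretical, and we make no claim about the neuroimaging findings of Heurtebise et al. (2025).

**Related work.** The closest work is Heurtebise et al. (2025), whose model and FC criterion are our starting point. Anderson et al. (2014) give identification conditions and Cramér–Rao bounds for the related model of independent vector analysis. Finite-sample limits have been studied for Gaussian graphs with equal variances (Gao et al., 2022), cyclic non-Gaussian models (Oh et al., 2026), heterogeneous regimes (Rathod et al., 2026) and multi-environment source separation (Bi et al., 2026). These four works do not treat paired views with view-specific coefficients. We know of no earlier minimax rate for orientation in LiMVAM.

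Several of our tools come from elsewhere.

- Unbiased estimation of Frobenius norms is standard in covariance testing, where the critical squared separation is $m/n$ (Cai and Ma, 2013). Here $\Delta_*$ is smaller than $m/n$ by the factor $m^{-1/2}+n^{-1/2}+\beta$.
- Bi et al. (2026) also remove bias by multiplying covariances from independent splits.
- Signed triangle statistics appear in Bubeck et al. (2016). Tests between two structured alternatives are studied, with low-degree methods, by Skeja et al. (2026).
- The symmetry between rows and columns of the matrix $t$ law is due to Dickey (1967). Rotation against an independent Gaussian is the interpolation of Maurey and Pisier (Pisier, 1986).
- The failure in Theorem 5 is an incidental-parameter effect in the sense of Neyman and Scott (1948).

## 7 Conclusion

With well-conditioned disturbances and constant diversity per view, additional views can reduce the cost of orienting a weak edge from $\beta^{-2}$ samples to $\beta^{-4/3}$, and no further. The existing plug-in criteria can miss this gain entirely. Cross-fitting attains it, using second-order statistics alone.

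## References

- Anderson, M., Fu, G.-S., Phlypo, R., and Adalı, T. (2014). Independent vector analysis: Identification conditions and performance bounds. *IEEE Trans. Signal Process.* 62.
- Bi, Y., Guo, Y., Cai, J., Li, X., Li, Z., and Calhoun, V. D. (2026). From quadratic to linear sample complexity in multi-environment independent component analysis. arXiv:2611.06228.
- Bubeck, S., Ding, J., Eldan, R., and Rácz, M. Z. (2016). Testing for high-dimensional geometry in random graphs. *Random Structures & Algorithms* 49.
- Cai, T. T. and Ma, Z. (2013). Optimal hypothesis testing for high dimensional covariance matrices. *Bernoulli* 19.
- Davidson, K. R. and Szarek, S. J. (2001). Local operator theory, random matrices and Banach spaces. *Handbook of the Geometry of Banach Spaces*, vol. 1.
- Dickey, J. M. (1967). Matricvariate generalizations of the multivariate t distribution and the inverted multivariate t distribution. *Ann. Math. Statist.* 38.
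- Gao, M., Tai, W. M., and Aragam, B. (2022). Optimal estimation of Gaussian DAG models. arXiv:2201.10548.
- Heurtebise, A., Chehab, O., Ablin, P., Gramfort, A., and Hyvärinen, A. (2025). Multi-view causal discovery without non-Gaussianity: Identifiability and algorithms. arXiv:2502.20115.
- Janson, S. (1997). *Gaussian Hilbert Spaces*. Cambridge University Press.
- Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. *Econometrica* 16.
- Oh, S., Han, S., and Park, G. (2026). The statistical cost of causal discovery with feedback. arXiv:2609.34050.
- Pisier, G. (1986). Probabilistic methods in the geometry of Banach spaces. *Lecture Notes in Mathematics* 1206.
- Rathod, A., Belsare, S., Nautiyal, S. K., Laad, D., and Kumaraguru, P. (2026). Sample complexity of causal identification with temporal heterogeneity. arXiv:2602.06899.
- Shimizu, S., Hoyer, P. O., Hyvärinen, A., and Kerminen, A. (2006). A linear non-Gaussian acyclic model for causal discovery. *JMLR* 7.
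- Skeja, A., Gutiérrez Espinoza, D., Skerman, F., and Wein, A. S. (2026). Sharp low-degree thresholds for planted-vs-planted testing. arXiv:2606.05266.

# Appendix

Appendix A proves the lower bound and Appendix B the upper bound. Appendix C analyzes the plug-in criteria. Appendix D treats graphs.

We use four standard facts.

- **(F1)** The squared Hellinger distance $h^2(f,g)=\int(\sqrt f-\sqrt g)^2$ is subadditive over products, and $\mathrm{TV}\le h$.
- **(F2)** For $\nu\ge d$, with probability at least $1-2e^{-t^2/2}$, all singular values of a standard Gaussian $\nu\times d$ matrix lie within $\sqrt d+t$ of $\sqrt\nu$ (Davidson and Szarek, 2001).
- **(F3)** A polynomial $f$ of degree at most two in Gaussian variables satisfies $\|f\|_{L^4}\le3\|f\|_{L^2}$ (Janson, 1997, Chapter 5).
- **(F4)** The variance of a function of independent arguments is at most the sum of the expected conditional variances obtained by varying one argument at a time (the Efron–Stein inequality).

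## A Lower bound

In this appendix, $\lesssim$ hides absolute constants.

### A.1 Technical lemmas

**Lemma 7 (Signal of the examples).** *Let $\|\Sigma-I\|\le1/2$ and $\delta=s^2\|\operatorname{off}\Sigma\|_F^2/4$. Then $P_{\Sigma,E}\in\mathcal M_\to(s,\delta)$ and $Q_{\Sigma,E}\in\mathcal M_\leftarrow(s,\delta)$.*

*Proof.* The disturbances are Gaussian with spectra in $[3/8,3/2]$, so Assumption 1 holds.

Under $P_{\Sigma,E}$, we have $S=\Sigma$, $R=sE\Sigma$ and $T=s^2E\Sigma E+\bar s^2I$. For $i\ne j$,
$$G_{ij}=R_{ij}-\frac{T_{ij}R_{jj}}{T_{jj}}=sE_{ii}\Sigma_{ij}\,\frac{\bar s^2}{T_{jj}} .$$
Under $Q_{\Sigma,E}$, we have $R=sE$ and $S=s^2I+\bar s^2\Sigma$. The signal is now $\|F\|_F^2$, and for $i\ne j$,
$$F_{ij}=-sE_{ii}\Sigma_{ij}\,\frac{\bar s^2}{S_{ii}} .$$
Both ratios are at least $(3/4)/(3/2)=1/2$. ∎

**Lemma 8 (Typical inverse Wishart matrices).** *For each $\eta\in(0,1/2)$ there are $c_1,C_1>0$ and an integer $r_0$ such that the following holds for $r\ge r_0d$. With probability at least $1-\eta/2$, the matrix $\Sigma\sim\mathrm{IW}_d(r)$ satisfies*
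$$\|\Sigma-I\|\le C_1\sqrt{d/r}\le1/2$$
*and, if $d\ge2$, also $\|\operatorname{off}\Sigma\|_F^2\ge c_1d^2/r$.*

*Proof.* Choose $t$ with $2e^{-t^2/2}=\eta/4$. By (F2), outside an event of probability $\eta/4$, the singular values of $\Gamma/\sqrt r$ lie within $(3+t)\sqrt{d/r}$ of $1$. This gives the first claim when $r_0$ is large.

For the second claim, split the columns of $\Gamma$ into $\Gamma_1$ and $\Gamma_2$, of widths $\lfloor d/2\rfloor$ and $\lceil d/2\rceil$. Let $k\ge d^2/5$ be the product of these widths. Let the columns of $O$ be an orthonormal basis of the column span of $\Gamma_1$. Then $\|O^\top\Gamma_2\|_F^2\sim\chi_k^2$. By the Chernoff bound, $\mathbb P(\chi^2_k\le ak)\le(ea)^{k/2}\le\eta/4$ for a small constant $a=a(\eta)$.

On the event of the first claim, $\lambda_{\min}(\Gamma_1^\top\Gamma_1)\ge\lambda_{\min}(\Gamma^\top\Gamma)\ge2r/3$. Outside both bad events,
$$\|\operatorname{off}(\Sigma^{-1})\|_F^2\ge r^{-2}\|\Gamma_1^\top\Gamma_2\|_F^2\ge\frac{2ak}{3r}.$$
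Finally,
$$\|\operatorname{off}(\Sigma^{-1})\|_F\le\|\Sigma^{-1}-D_\Sigma^{-1}\|_F=\|\Sigma^{-1}(\operatorname{off}\Sigma)D_\Sigma^{-1}\|_F\le4\|\operatorname{off}\Sigma\|_F .\qquad∎$$

**Lemma 9 (Duality and Fisher information).** *Draw $\Sigma\sim\mathrm{IW}_m(r)$, and then draw $U\in\mathbb R^{n\times m}$ with i.i.d. rows $N(0,\Sigma)$. Let $f$ be the marginal density of $U$.*

*(i) The same law is obtained by drawing $K\sim\mathrm{IW}_n(r)$ and then $m$ i.i.d. columns $N(0,K)$.*

*(ii) We have $J:=\mathbb E\|\nabla\log f(U)+U\|_F^2\le6m^2n^2/r^2$.*

*Proof.* Put $\nu=r+m+1$ and $N=\nu+n$.

**Step 1: the density.** Integrating over the Wishart matrix $W=\Gamma^\top\Gamma$ gives
$$f(U)\propto\int_{W\succ0}(\det W)^{(N-m-1)/2}\,e^{-\frac12\operatorname{tr}[W(I+U^\top U/r)]}\,dW\propto\det(I+U^\top U/r)^{-N/2}.$$
The number $N=r+m+n+1$ is symmetric in $m$ and $n$, and $\det(I+U^\top U/r)=\det(I+UU^\top/r)$. This proves (i).

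**Step 2: the score.** Write $U=\sqrt r\,ZW^{-1/2}$, where $Z$ is standard Gaussian and independent of $\Gamma$. Then
$$\nabla\log f(U)=-NU(rI+U^\top U)^{-1}=-\frac N{\sqrt r}\,Z(W+Z^\top Z)^{-1}W^{1/2}.$$
Let $\Pi$ be the orthogonal projection onto the column span of the $N\times m$ matrix $\binom Z\Gamma$. Let $\Pi_{11}$ and $\Pi_{12}$ be its upper blocks, of sizes $n\times n$ and $n\times\nu$. We obtain
$$\langle U,\nabla\log f(U)\rangle=-N\operatorname{tr}\Pi_{11},\qquad\|\nabla\log f(U)\|_F^2=\frac{N^2}r\|\Pi_{12}\|_F^2 .$$

**Step 3: expectations.** The projection $\Pi$ is uniformly distributed with rank $m$, so each diagonal entry has the $\mathrm{Beta}(\frac m2,\frac{N-m}2)$ law. Since $\Pi^2=\Pi$, the squared off-diagonal entries of row $a$ sum to $\Pi_{aa}-\Pi_{aa}^2$. By symmetry, for $a\ne b$,
$$\mathbb E\,\Pi_{aa}=\frac mN,\qquad\mathbb E\,\Pi_{ab}^2=\frac{m(N-m)}{N(N-1)(N+2)} .$$
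Also $\mathbb E\|U\|_F^2=mn$, because $\mathbb E\Sigma=I$. Therefore
$$J=mn\left[\frac{N\nu(N-m)}{r(N-1)(N+2)}-1\right]=mn\,\frac{N(m+1)(n+1)+2r}{r(N-1)(N+2)} .$$
The second equality uses $\nu(N-m)=r(N+1)+(m+1)(n+1)$. Claim (ii) follows from $(N-1)(N+2)\ge N^2$, $N\ge r$ and $(m+1)(n+1)+2\le6mn$. ∎

**Lemma 10 (An unknown sign hides the direction).** *Let $u\sim N(0,K)$ and $v\sim N(0,I)$ in $\mathbb R^N$, and let $\sigma$ be a uniform sign, all three independent. Suppose that $\rho:=\|K-I\|\le1/2$ and $Ns^2\le1$. Let $f$ be the density of $(u,\ \sigma su+\bar sv)$, and let $g$ be the density of $(\sigma sv+\bar su,\ v)$. Then*
$$h^2(f,g)\lesssim s^4N^2\rho^2 .$$

*Proof.*

**Step 1: the likelihood ratio.** Averaging over $\sigma$ gives, with the same normalizing constant in both lines,
$$f(x,y)\propto\exp\Big(-\frac{x^\top K^{-1}x}2-\frac{\|y\|^2+s^2\|x\|^2}{2\bar s^2}\Big)\cosh\frac{s\,x^\top y}{\bar s^2},$$
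$$g(x,y)\propto\exp\Big(-\frac{\|y\|^2}2-\frac{x^\top K^{-1}x+s^2y^\top K^{-1}y}{2\bar s^2}\Big)\cosh\frac{s\,x^\top K^{-1}y}{\bar s^2}.$$
Put $H=K^{-1}-I$, so that $\|H\|\le2\rho\le1$. Put $\alpha=s\,x^\top y/\bar s^2$ and $\alpha'=s\,x^\top Hy/\bar s^2$. Then
$$\Lambda:=\log\frac fg=\frac{s^2}{2\bar s^2}\big(x^\top Hx+y^\top Hy\big)+\log\cosh\alpha-\log\cosh(\alpha+\alpha').$$
Since $|\tanh t|\le|t|$, the last difference is at most $|\alpha'|(|\alpha|+|\alpha'|)$ in absolute value.

**Step 2: moments.** Fix any one of the four Gaussian components of $f$ and $g$. Under it, $\|\operatorname{Cov}(x,y)\|\le3$ for the joint covariance, and $\|\mathbb E[xy^\top]\|\le3s/2$. Hence
$$\|x^\top Hx+y^\top Hy\|_{L^2}\lesssim N\rho.$$
For any matrix $W$, the form $x^\top Wy$ has standard deviation $\lesssim\sqrt N\|W\|$. Its mean has absolute value $\lesssim sN\|W\|\le\sqrt N\|W\|$. By (F3),
$$\|\alpha\|_{L^4}\lesssim s\sqrt N,\qquad\|\alpha'\|_{L^4}\lesssim s\sqrt N\rho.$$
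The Cauchy–Schwarz inequality now gives $\|\Lambda\|_{L^2}\lesssim s^2N\rho$.

**Step 3: conclusion.** From $1-e^{-t}\le t$, we have $(\sqrt f-\sqrt g)^2\le\max(f,g)\Lambda^2/4$. Integrating and using Step 2 proves the lemma. ∎

### A.2 Proof of Proposition 3

Membership in the classes follows from Lemmas 7 and 8, together with $\|\operatorname{off}\Sigma_{\rm pair}\|_F^2\ge m/6$. It remains to bound the total variation.

Let $U,V\in\mathbb R^{n\times m}$ hold the $n$ copies of $u$ and $v$. For Priors 1 and 2, we may assume $2ns^2\le1$, since otherwise the bound is trivial for $C\ge2$.

**Prior 1.** The blocks of views are independent under both mixtures. Stack the $2n$ entries of $U$ that belong to one block, and likewise for $V$. Lemma 10 applies with $N=2n$ and $\rho=1/2$. A leftover view has $\rho=0$ and contributes nothing. By (F1), $\mathrm{TV}\lesssim\sqrt m\,ns^2$.

**Prior 2.** Generate $U$ as in Lemma 9(i), with $r=r_0m\ge r_0n$. Given $K$, the $m$ views are i.i.d. under both mixtures. Each view has the law in Lemma 10 with $N=n$.

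By Lemma 8, $\rho\le C_1\sqrt{n/r}\le1/2$ outside an event of probability $\eta/2$. Convexity of total variation and (F1) give
$$\mathrm{TV}-\eta/2\lesssim\sqrt m\cdot s^2n\cdot C_1\sqrt{n/r}\le C_1n^{3/2}s^2 .$$

**Prior 3.** Let $X,Y$ be the data matrices, and apply the bijection $(X,Y)\mapsto(X,(Y-sX)/\bar s)$. Under $\bar P$, the result is $(U,V)$. Under $\bar Q$, it is $(\bar sU+sV,\,-sU+\bar sV)$, which is the rotation of $(U,V)$ by the angle $\theta=\arcsin s\le2s$.

Let $g(U,V)=f(U)\varphi(V)$, where $f$ is the density in Lemma 9 and $\varphi$ is the standard Gaussian density. After rotation by an angle $t$, the density is
$$g_t(U,V)=g(U\cos t-V\sin t,\ U\sin t+V\cos t).$$
Its derivative at $t=0$ is $-g\,\langle V,\nabla\log f(U)+U\rangle$. Rotations form a group that preserves Lebesgue measure, so $\|\partial_tg_t\|_{L^1}$ does not depend on $t$. Since $V$ is standard Gaussian and independent of $U$,
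$$\mathrm{TV}\le\frac\theta2\,\mathbb E\big|\langle V,\nabla\log f(U)+U\rangle\big|\le s\sqrt J\le\sqrt6\,\frac{smn}r .\qquad∎$$

### A.3 Proof of Theorem 1(a)

Take $c,C,r_0$ from Proposition 3, and let $c_\eta\le c/r_0$. We choose the prior according to the largest of the three terms of $\Delta_*$, which is at least $\Delta_*/3$.

- If it is $\sqrt m/n$, use Prior 1 with $s^2=\Delta/(cm)\le\beta^2$. Then $\varepsilon\le3c_\eta/c$.
- If it is $m/n^{3/2}$, then $m\ge n$. Use Prior 2 with the same $s$. Again $\varepsilon\le3c_\eta/c$.
- If it is $m\beta/n$, use Prior 3 with $s=\beta$ and $r=\lfloor cm^2\beta^2/\Delta\rfloor\ge r_0m$. Then $\varepsilon\le2n\Delta/(cm\beta)\le6c_\eta/c$.

In every case $\delta\ge\Delta$, and $\mathrm{TV}(\bar P,\bar Q)\le\eta$ once $c_\eta$ is small enough. The error probabilities of any rule under $\bar P$ and $\bar Q$ therefore sum to at least $1-\eta$.

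Each of these probabilities exceeds the worst-case error over the Gaussian laws of the class by at most $\eta/2$. Hence that worst-case error is at least $1/2-\eta$. ∎

## B Cross-fitted criterion

### B.1 Proof of Proposition 4

Unbiasedness follows from the independence of the folds.

**Step 1: one fold.** Let $Z$ be any of $S,T,R$, and let $\hat Z$ be its estimate in one fold. The hypotheses give $\|Z\|\lesssim1$ and
$$\operatorname{Var}\langle W,\hat Z\rangle\lesssim\|W\|_F^2/n\quad\text{for every }W.\tag{2}$$
In particular, each entry of $\hat Z$ has variance $\lesssim1/n$ and second moment $\lesssim1$. Also, for every vector $a$ and index $i$,
$$\mathbb E(\hat Za)_i^2+\mathbb E(\hat Z^\top a)_i^2\lesssim\|a\|^2 .\tag{3}$$

**Step 2: three folds.** Each estimate $\hat M_l$ has the form $\hat D\hat Z\hat D'$, with independent factors and diagonal $\hat D,\hat D'$. By (F4) and (2), $n\operatorname{Var}\langle W,\hat M_l\rangle$ is at most a constant times
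$$\mathbb E\sum_i\Big(\sum_jW_{ij}\hat Z_{ij}\hat D'_{jj}\Big)^2+\mathbb E\sum_{i,j}\hat D_{ii}^2W_{ij}^2(\hat D'_{jj})^2+\mathbb E\sum_j\Big(\sum_iW_{ij}\hat D_{ii}\hat Z_{ij}\Big)^2 .$$
The middle term is $\lesssim\|W\|_F^2$. So are the other two, by (3) applied conditionally on the diagonal factor. Hence (2) also holds for $\hat L$ and $\hat L'$.

**Step 3: the error of $\hat L$.** The $(i,j)$ entry of $\hat M_1$ is the product $\hat R_{ii}\hat S_{ij}\hat T_{jj}$ of independent factors. We have $\mathbb E\hat R_{ii}^2\lesssim\beta^2+1/n$ and $\mathbb E\hat S_{ij}^2\lesssim S_{ij}^2+1/n$. By (F4),
$$\operatorname{Var}(\hat M_1)_{ij}\lesssim\frac1n\Big(S_{ij}^2+\beta^2+\frac1n\Big).$$
The same bound holds for $\hat M_2$, with $T$ in place of $S$. Since $\|S\|_F^2+\|T\|_F^2\lesssim m$, summing over entries gives
$$\mathbb E\|\hat L-L\|_F^2\lesssim\frac mn+\frac{m^2\beta^2}n+\frac{m^2}{n^2}\le n\Delta_*^2 .$$

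**Step 4: conclusion.** Conditioning on $\hat L$ and using Step 2,
$$\operatorname{Var}\hat\Psi=\mathbb E\operatorname{Var}(\hat\Psi\mid\hat L)+\operatorname{Var}\langle\hat L,L'\rangle\lesssim\frac{\mathbb E\|\hat L\|_F^2+\|L'\|_F^2}n .$$
Step 3 and the identity $\|L\|_F^2+\|L'\|_F^2=2\|M_0-M_1\|_F^2+2\|M_0-M_2\|_F^2$ finish the proof. ∎

### B.2 Proof of Theorem 1(b)

In either direction, $w$ is the image of $z$ under a linear map of norm at most $2$, and $\|D_R\|\le\kappa\beta$. So Proposition 4 applies.

If $x\to y$, then $M_0=M_1$ and $\Psi=\|D_SGD_T\|_F^2\ge\kappa^{-4}\Delta$. Chebyshev's inequality gives
$$\mathbb P(\hat\Psi\le0)\lesssim\frac1{n\Delta}+\frac{\Delta_*^2}{\Delta^2}.$$
Since $1/n\le\Delta_*$ and probabilities are at most one, the error is $\lesssim\Delta_*/\Delta$. If $y\to x$, then $M_0=M_2$ and $\Psi\le-\kappa^{-4}\Delta$, and the same argument applies. ∎

### B.3 Two claims from Section 3

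**The signal is comparable to LR.** Suppose $x\to y$. The map $(x,e)\mapsto(y,d)$ is a product of two shears of bounded norm and a swap of blocks. So the joint covariance of $(y,d)$ has determinant $\det S\det\Sigma_e$, and its spectrum is bounded above and below in terms of $\kappa$.

Put $H=T^{-1/2}G\Sigma_d^{-1/2}$. The Schur complement formula gives $\mathrm{LR}=-\log\det(I-HH^\top)$. The spectral bounds keep $\|H\|$ away from $1$, so $\mathrm{LR}\asymp\|H\|_F^2\asymp\|G\|_F^2$.

**Detecting the edge.** From $G-F=BS-TA$, we get $\|D_R\|_F^2\gtrsim\Delta$ in both classes. Without an edge, $D_R=0$. Consider the inner product of two independent estimates of $D_R$. It has mean $\|D_R\|_F^2$ and, by (2), variance $\lesssim\|D_R\|_F^2/n+m/n^2$. It therefore detects the edge when $\Delta\gg\sqrt m/n$.

## C Proof of Theorem 5

Centering Gaussian data is equivalent to replacing $n$ by $n-1$, so we ignore it. Hats denote sample correlations and bars denote sample covariances.

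### C.1 One block of views

The $m/2$ blocks of two views are i.i.d. Let $\Sigma_0$ be the $2\times2$ block of $\Sigma_{\rm pair}$. Within one block, $\hat S,\bar S\to I$ and $\hat T,\bar T\to\Sigma_0$ in probability. By the central limit theorem, $\sqrt n\hat R$ and $\sqrt n\bar R$ converge in law to the same Gaussian matrix $Z$, with
$$\mathbb EZ=\sqrt\tau I,\qquad\operatorname{Cov}(Z_{ij},Z_{kl})=(\Sigma_0)_{ik}\,\mathbf 1_{j=l}.$$

Consider any two coordinates whose population correlation is $O(n^{-1/2})$. Their sample covariance, sample correlation and regression coefficients are $O(n^{-1/2})$ in every fixed $L^q$. This follows from Hölder's inequality, since $\chi^2_n/n$ has bounded inverse moments of each fixed order for large $n$.

Consequently, the block statistics below, multiplied by $n$, have bounded variances and convergent means. Their averages over blocks converge in probability by Chebyshev's inequality.

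### C.2 The cross-covariance criterion

Put $\hat b_i=\hat R_{ii}$. Then $\hat F_{ij}=\hat R_{ij}-\hat b_i\hat S_{ij}$ and $\hat G_{ij}=\hat R_{ij}-\hat T_{ij}\hat b_j$. Both vanish for $i=j$.

**Step 1: views in the same block.** There are $m$ ordered pairs $i\ne j$ of this kind. For each of them,
$$n\,\mathbb E\big(\hat G_{ij}^2-\hat F_{ij}^2\big)\to\mathbb E\big(Z_{ij}-\tfrac12Z_{jj}\big)^2-\mathbb EZ_{ij}^2=\Big(\frac\tau4+\frac34\Big)-1 .$$
These pairs contribute $\frac mn\big(\frac{\tau-1}4+o_P(1)\big)$ to $\|\hat G\|_F^2-\|\hat F\|_F^2$.

**Step 2: views in different blocks.** Let $\xi_{ij}=\hat G_{ij}^2+\hat G_{ji}^2-\hat F_{ij}^2-\hat F_{ji}^2$. Let $\tilde x_i,\tilde y_i\in\mathbb R^n$ be the data of view $i$, scaled to unit length. Then
$$\hat G_{ij}=\langle\tilde y_i,\ \tilde x_j-\hat b_j\tilde y_j\rangle,\qquad\hat F_{ji}=\langle\tilde x_i,\ \tilde y_j-\hat b_j\tilde x_j\rangle .$$
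Both residual vectors have squared length $1-\hat b_j^2$.

Apply a uniformly random orthogonal transformation of $\mathbb R^n$ to all the data of one of the two blocks. This preserves the joint law. Averaging over the transformation turns both $\hat G_{ij}^2$ and $\hat F_{ji}^2$ into $(1-\hat b_j^2)/n$. The same holds with $i$ and $j$ exchanged.

So $\xi_{ij}$ has conditional mean zero given either one of its two blocks. It follows that $\xi_{ij}$ and $\xi_{kl}$ are uncorrelated unless they involve the same two blocks.

Next,
$$\hat G_{ij}^2-\hat F_{ij}^2=(\hat b_i\hat S_{ij}-\hat T_{ij}\hat b_j)(2\hat R_{ij}-\hat b_i\hat S_{ij}-\hat T_{ij}\hat b_j).$$
Every monomial here has at least three factors of order $n^{-1/2}$, so $\mathbb E\xi_{ij}^2=O(n^{-3})$. These pairs therefore contribute $O_P(m/n^{3/2})=o_P(m/n)$. This proves the first limit.

### C.3 The likelihood criterion

The statistic $\widehat{\mathrm{LR}}$ is invariant to rescaling any variable in any view. We may therefore work with sample covariances and the least-squares coefficients $\bar B,\bar A$. The residual covariances are $\bar T+\Xi$ and $\bar S+\Xi'$, where
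$$\Xi=\bar B\bar S\bar B-\bar R\bar B-\bar B\bar R^\top,\qquad\Xi'=\bar A\bar T\bar A-\bar R^\top\bar A-\bar A\bar R .$$

**Step 1: linearization.** By (F2), the joint sample covariance has operator-norm error $O_P(\sqrt{m/n})$. Thus $\|\bar R\|$ and $\|\bar B\|_F$ are both $O_P(\sqrt{m/n})$, and $\|\Xi\|_F=O_P(m/n)$. Since $m/n\to0$,
$$\log\det(\bar T+\Xi)-\log\det\bar T=\operatorname{tr}(\bar T^{-1}\Xi)+O_P(m^2/n^2).$$

**Step 2: replacing $\bar T$ by $T$.** Put $H=\bar T^{-1}-T^{-1}$, so that $\|H\|=o_P(1)$. Then
$$|\operatorname{tr}(H\Xi)|\le\|H\|\,\|\bar S\|\,\|\bar B\|_F^2+2\|\bar B\|_F\Big(\sum_i(H\bar R)_{ii}^2\Big)^{1/2}.$$
Condition on the data matrix $Y$. The $i$-th column of $X$ is Gaussian. Its mean is the $i$-th column of $YT^{-1}R$, and its covariance is at most $I_n$. Since $\bar R=Y^\top X/n$, the entry $(H\bar R)_{ii}$ has conditional mean $(H\bar TT^{-1}R)_{ii}$ and conditional variance at most $(H\bar TH)_{ii}/n$.

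As $\|R\|=O(n^{-1/2})$, the conditional Markov inequality gives $\sum_i(H\bar R)_{ii}^2=o_P(m/n)$. Hence $\operatorname{tr}(H\Xi)=o_P(m/n)$.

Steps 1 and 2 also apply with $x$ and $y$ exchanged. Since $S=I$, we conclude that
$$\widehat{\mathrm{LR}}=\operatorname{tr}\Xi'-\operatorname{tr}(T^{-1}\Xi)+o_P(m/n).$$

**Step 3: the limit.** The matrix $T^{-1}$ is block diagonal, so both traces are sums over the i.i.d. blocks. Put $\omega=(\Sigma_0^{-1})_{ii}=4/3$. After multiplication by $n$, the limiting mean per view of the first trace is $-\mathbb EZ_{ii}^2=-(\tau+1)$. For the second trace, it is
$$\omega\,\mathbb EZ_{ii}^2-2\sum_k(\Sigma_0^{-1})_{ik}\,\mathbb E[Z_{ki}Z_{ii}]=\omega(\tau+1)-2(\omega\tau+1).$$
The difference is $(\omega-1)(\tau-1)=(\tau-1)/3$. ∎

## D Proof of Theorem 6

For the lower bound, add $p-2$ isolated standard Gaussian variables to the examples of Section 4. For the upper bound, we show that weak effects allow each pair of variables to be treated separately.

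**Step 1: indirect paths are small.** We may assume $p\beta\le1/2$. Write $x_k=\sum_lA_{kl}e_l$, where $A_{kk}=I$ and, for $l\ne k$, the diagonal matrix $A_{kl}$ sums the products of coefficients over directed paths from $l$ to $k$. There are at most $p^{t-1}$ such paths of length $t$. So, for $l\ne k$,
$$\|A_{kl}-B_{kl}\|\le2p\beta^2,\qquad\|A_{kl}\|\le2\beta .$$

Fix $j\ne k$. The disturbances $e_l$ with $l\notin\{j,k\}$ contribute $O(p\beta^2)$, in operator norm, to the joint covariance of $(x_j,x_k)$. This covariance is therefore within $O(p\beta^2)$ of that of the reference pair
$$(e_j+B_{jk}e_k,\ \ e_k+B_{kj}e_j),$$
in which at least one of $B_{jk},B_{kj}$ vanishes. Consequently, each $M_l$ differs between the two pairs by $O(\sqrt m\,p\beta^2)$ in Frobenius norm.

**Step 2: separation.** Put $\Delta'=\kappa^{-4}\gamma m\beta^2$. For $c_\kappa$ small, the differences in Step 1 are at most $\sqrt{\Delta'}/8$. Comparing with the reference pair gives three cases for $(x,y)=(x_j,x_k)$.

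- If $j\to k$, then $\|M_0-M_1\|_F\le\frac14\sqrt{\Delta'}$ and $\|M_0-M_2\|_F\ge\frac34\sqrt{\Delta'}$. Thus $\Psi\ge\Delta'/2$.
- If $k\to j$, the two norms exchange roles, and $\Psi\le-\Delta'/2$.
- If there is no edge, both norms are at most $\frac14\sqrt{\Delta'}$, and $|\Psi|\le\Delta'/16$.

In all three cases, the sum of the two squared norms is $\lesssim|\Psi|+\Delta'$.

**Step 3: estimation.** The pair $(x_j,x_k)$ is a linear image of $(e_1,\dots,e_p)$ under a map of bounded norm, and $\|D_R\|\lesssim\beta$. So Proposition 4 applies.

Compare $\hat\Psi$ with the thresholds $\pm\Delta'/4$. By Chebyshev's inequality, this identifies the right case with probability at least $3/4$, using a sufficiently large constant multiple of $n_*$ samples. The median of $\hat\Psi$ over $O(\log p)$ independent batches lowers the error to $1/(4p^2)$. A union bound over the pairs completes the proof. ∎
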